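# The computational curse of dimensionality in single-index extreme value index regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-index model was introduced into extreme value index (EVI) regression to avoid the curse of dimensionality. We determine how far it does so when the number $p$ of covariates grows and the index vector has $s$ nonzero entries. The link is unknown, the slowly varying factor depends on all covariates without smoothness, and the design is comparable to an unknown log-concave distribution. The minimax rate for the index vector is $\{s\log(ep/s)/n\}^{\rho/(2\rho+1)}$, where $\rho$ is the second-order parameter. This rate is attained in polynomial time once $n$ exceeds $\min(p,s^2)^m$, up to logarithms. Here $m$ is the least number of times the link takes a value larger than $1/(1+\rho)$ times its supremum. Statistical query and low-degree lower bounds match this threshold for every $m$ and $\rho$. The factor $1/(1+\rho)$ is also sharp: for one fixed link, the threshold jumps from $p$ to $p^m$ as $\rho$ falls below a critical value.

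*Keywords: Extreme value index; Log-concave distribution; Minimax rate; Single index model; Statistical query; Variable selection*

*MSC codes: 62G32, 62C20, 68Q17*

## 1 Introduction

The frequency of very large losses is governed by the extreme value index (EVI) of their distribution. For a Pareto-type tail, the EVI is positive and is classically estimated by the method of Hill (1975). The attainable accuracy depends on a second-order parameter $\rho$, which measures how quickly the tail approaches a power law. Hall and Welsh (1984) showed that the best rate is $n^{-\rho/(2\rho+1)}$.

With many covariates, a model for the conditional EVI needs structure. Wang and Tsai (2009) used a linear predictor with a known link. Yoshida (2022) left the link unknown, and imposed the resulting single-index structure on the EVI alone. Gardes and Podgorny (2025) studied a multi-index version. These works keep the dimension fixed, and Yoshida (2022) posed variable selection for large $p$ as an open problem. Since then, Sasaki et al. (2024) and Geng et al. (2026) have treated high-dimensional models with a known link, and Yoshida and Umezu (2024) have developed marginal screening. We know of no polynomial-time estimator with an optimal rate for an unknown link in high dimensions.

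This paper constructs such an estimator and identifies the sample size it needs. Statistically, $s\log(ep/s)$ observations suffice. Computationally, the threshold is $\min(p,s^2)^m$, where $m$ counts the points in a level set of the link. The second-order parameter decides which level sets can be used. Thus $\rho$ controls the exponent of the dimension as well as the exponent of the sample size.

The closest computational results concern Gaussian covariates and a response whose entire conditional law depends on one index. Damian et al. (2024) characterized that case by the generative exponent, and Chen et al. (2026) treated sparse vectors. Our lower bound uses their correlation argument, together with the Gaussian quadrature idea of Diakonikolas et al. (2017). What it adds is the construction of hard laws within the Pareto-type class, up to the exact critical $\rho$. The Gaussian algorithms do not cover our model, where the design is unknown and the conditional law depends on all covariates. Under log-concave designs, Zarifis et al. (2024) study monotone links and Diakonikolas et al. (2026) study robust learning of multi-index models, with prediction as the goal.

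Our method starts from an observation of Yang (2025): exceedances of a constant threshold concentrate where the tail is heaviest. This degeneracy affects the curvature bound in Lemma 2 of Yoshida (2022), and we do not use the theorems of that paper. We exploit the concentration instead. Signed combinations of thresholds move it to a chosen level set of the link, which corresponds to a union of parallel hyperplanes. We then fit a polynomial that vanishes on these hyperplanes, in the spirit of Vidal et al. (2005) and Diakonikolas and Kane (2020). The main technical result, Lemma 1, shows that this polynomial is stably determined under every log-concave design, with constants free of the dimension.

Section 2 describes the model and the estimator. Section 3 states the theorems, and Section 4 concludes. The Appendix contains background on log-concave distributions, the technical lemmas, and the proofs.

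## 2 Single Index Model

### 2.1 Model setting

We observe $n$ independent copies of $(Y,X)\in(0,\infty)\times\mathbb R^p$, $p\ge3$, with

$$P(Y>y\mid X=x)=y^{-1/\gamma(\theta^\top x)}L(y\mid x),\qquad \|\theta\|=1 .$$

Write $Z=\theta^\top X$, $T=\log Y$, $a=1/\gamma$ and $g=e^{-a}$. We refer to both $\gamma$ and $a$ as the link. The slowly varying function $L$ is restricted only by

$$\left|P(T>t\mid X=x)-\ell(x)e^{-ta(\theta^\top x)}\right|\le Ae^{-(1+\rho)ta(\theta^\top x)},\qquad t\ge0, \tag{1}$$

where $\ell:\mathbb R^p\to[1/A,A]$ is any measurable function. The Hall class in Yoshida (2022) satisfies (1) with $\rho=\beta_{inf}$. The sign of $\theta$ is not identified, so we use $\operatorname{dist}(u,\theta)=\min(\|u-\theta\|,\|u+\theta\|)$.

Let $a_*$ be the infimum of $a$ over the support of $Z$. A value $a_0$ of $a$ is called *visible* if $a_0<(1+\rho)a_*$, that is, if the corresponding EVI exceeds $\sup\gamma/(1+\rho)$. At a level that is not visible, the leading term in (1) decays at least as fast as the remainder allowed at the heaviest tail.

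The *crossing number* is the least number of points at which a visible level is attained. It is one for a strictly monotone link and for a link with a unique highest peak. It is at most two for a U-shaped link, and at most $m$ for a link with $m$ highest peaks.

### 2.2 Estimation procedure

Suppose that a visible level is attained at $z_1<\dots<z_k$. Each step below uses a fresh part of the sample. The choice of $k$ and of the weights is explained in Section 2.4.

**Step 1.** Form a weight $W=\sum_i q_iI(T>i)$, with finitely many terms, whose conditional mean is concentrated near the hyperplanes $\{Z=z_j\}$.

**Step 2.** Let $\Phi(x)$ be the vector of monomials of degree at most $k$. For $V\in\{1,W\}$, let $\hat\Sigma_V$ be the sample mean of $V\Phi(X)\Phi(X)^\top$. Find $\hat M$ that solves, to within $\delta$ in value,

$$\min\ \langle\hat\Sigma_W,M\rangle\quad\text{subject to}\quad M\succeq0,\quad |\langle\hat\Sigma_1,M\rangle-1|\le2\delta,\quad \sum_{i,j}|M_{ij}|\le C_0s^k. \tag{2}$$

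The last constraint is borrowed from d'Aspremont et al. (2007). The polynomial $F=\Phi^\top\hat M\Phi$ estimates a multiple of $\prod_j(Z-z_j)^2$.

**Step 3.** If $k\ge2$, replace $W$ by a function of $F(X)$ that is concentrated at the nonzero critical values of the latter polynomial. The new weight is concentrated on $k-1$ hyperplanes. Reduce $k$ by one and return to Step 2. If $k=1$, output a leading unit eigenvector of the block of $\hat M$ indexed by $x_1,\dots,x_p$.

**Step 4.** Let $u$ be a unit vector with $\|u-\theta\|\le\epsilon$, and put $U=u^\top X$. Let $J$ be an interval and $\varsigma$ a sign such that $\varsigma g'>0$ on $J$. For a small constant $\kappa$, set

$$h=\kappa\epsilon,\qquad \tau=(\kappa\epsilon)^{1/\rho},\qquad s'=\min(p,\lceil s/\kappa^2\rceil).$$

Take $B=\lfloor |J|/h\rfloor$ disjoint bins $I_b\subset J$ of length $h$, and two subsamples of size $n'$. Let $t_b$ be the least integer $t\ge0$ for which at most $n'h\tau$ points of the first subsample satisfy $U\in I_b$ and $T>t$. From the second, retain the first $2r$ points with $U\in I_b$ and $T>t_b$, where $r=\lceil c_rn'h\tau\rceil$ and $c_r$ is a small constant. With $D=I(T>t_b+1)$, put

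$$\hat G=\frac{\varsigma}{2Br}\sum_{b=1}^B\sum_{i=1}^r(X_{b,2i}-X_{b,2i-1})(D_{b,2i}-D_{b,2i-1}).$$

For a constant step size $\alpha$, keep the $s'$ entries of $u+\alpha\hat G$ that are largest in absolute value, and normalize. Call the result $u^+$. This step combines pairwise differencing (Honoré and Powell 2005) with hard thresholding (Jain et al. 2014). It requires no estimate of $\ell$.

### 2.3 Implementation

Problem (2) is a semidefinite program of order at most $(2p)^k$ with a bounded feasible set. It is solved a bounded number of times. Step 4 is repeated $O(\log n)$ times with geometrically decreasing $\epsilon$. For bounded $k$, the number of arithmetic operations is therefore polynomial in $n$ and $p$. A step that cannot be carried out returns an arbitrary unit vector.

### 2.4 Tuning parameter selection

Lemmas 2 and 4 give finite sets of weights that do not depend on the link. We run Steps 1–3 for every $k\le m$ and every choice of weights, which gives a list $\mathcal L$ of bounded length. The initial vector $u_0$ for Step 4 is found by minimizing

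$$\sum_i I(T_i>t)\{I(T_i>t+1)-\varphi(u^\top X_i)\}^2 \tag{3}$$

over $u\in\mathcal L$ and a finite set of step functions $\varphi$. Here $t$ is a large constant. The interval $J$ is then chosen where an estimate of $g$ is steepest, as specified in the proof of Theorem 1.

## 3 Asymptotic Theory

Fix an integer $m\ge1$ and constants $\rho>0$ and $A\ge2$. Let $\mathcal P_m(\rho,A)$ be the class of laws satisfying the following conditions.

**(C1)** The unit vector $\theta$ has at most $s$ nonzero entries. The law of $X$ satisfies $A^{-1}\mu\le P_X\le A\mu$ for a log-concave probability measure $\mu$. The mean of $\mu$ has norm at most $A$, and its covariance has eigenvalues in $[1/A,A]$.

**(C2)** Inequality (1) holds.

**(C3)** The function $a:\mathbb R\to[1/A,A]$ satisfies $|a'|\le A$ and $|a''|\le A$.

**(C4)** There are a level $a_0\le(1+\rho)a_*-1/A$ and points $z_1<\dots<z_k$, $1\le k\le m$, such that $a(z_j)=a_0$ and, on the support of $Z$,

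$$|a(z)-a_0|\ge A^{-1}\min\{1,\min_j(z-z_j)^2\}.$$

Moreover,

$$z_{j+1}-z_j\ge1/A,\qquad P(Z\le z_1-1/A)\ge1/A,\qquad P(Z\ge z_k+1/A)\ge1/A. \tag{4}$$

Condition (C1) covers Gaussian designs and densities comparable to the uniform density on a convex body. It does not impose the linearity condition of inverse regression. Condition (C4) is a quantitative form of the statement that the crossing number is at most $m$. The crossings are interior, and each may be a regular point or a nondegenerate extremum. The estimators use only $(s,m,\rho,A)$ and the confidence level.

Put

$$\Lambda=s\log(ep/s),\qquad r_n=(\Lambda/n)^{\rho/(2\rho+1)},\qquad d=\min(p,s^2).$$

**Theorem 1.** *For every $\xi\in(0,1)$ there is $C=C(m,\rho,A,\xi)$ such that*

$$\sup_{P\in\mathcal P_m(\rho,A)}P\{\operatorname{dist}(\hat\theta,\theta)>Cr_n\}\le\xi$$

*holds*

*(a) for the polynomial-time estimator of Section 2, if $n\ge Cd^m(\log p)^{4m+1}$;*

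*(b) for the estimator that replaces Steps 1–3 by exhaustive search in (3), if $n\ge C\Lambda$.*

This yields variable selection and an estimator of the EVI.

**Corollary 1.** *In the setting of Theorem 1(a), the following hold.*

*(a) If all nonzero entries of $\theta$ exceed $2Cr_n$ in absolute value, then $\{j:|\hat\theta_j|>Cr_n\}$ is the support of $\theta$ with probability at least $1-\xi$.*

*(b) Suppose that $a$ has $q\ge2$ derivatives bounded by $A$. Let $X$ be a new covariate, conditioned on $Z$ lying between its quantiles of orders $1/A$ and $1-1/A$. There is a polynomial-time estimator such that, with probability at least $1-2\xi$,*

$$|\hat\gamma(\hat\theta^\top X)-\gamma(\theta^\top X)|\le C'\{r_n+n^{-1/(2+1/q+1/\rho)}\},\qquad C'=C'(m,\rho,A,\xi,q).$$

The second term is the one-dimensional rate obtained by balancing the two terms in Theorem 2 of Yoshida (2022). The rate $r_n$ cannot be improved for $\theta$, even with unlimited computation.

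**Theorem 2.** *For every $\rho>0$ there are $A_0$ and $c>0$ such that, for $A\ge A_0$, $m\ge1$ and $2\le s\le p$,*

$$\inf_{\hat\theta}\sup_{P\in\mathcal P_m(\rho,A)}P\{\operatorname{dist}(\hat\theta,\theta)\ge c\min(1,r_n)\}\ge c .$$

We next examine the gap between the sample sizes in Theorem 1(a) and (b). In the statistical query model (Feldman et al. 2017), an algorithm adaptively submits functions $\varphi(X,Y)\in[0,1]$. If $v=E\varphi$, the oracle $\mathrm{VSTAT}(n)$ returns any number within $\max\{1/n,\sqrt{v(1-v)/n}\}$ of $v$. This represents the accuracy available from $n$ observations.

Let $He_m$ be the $m$th Hermite polynomial for $N(0,1)$. Call $a$ an *$m$-peak link* if it is smooth, satisfies (C3) for some $A$, attains its infimum $a_*$ exactly at the zeros of $He_m$, has $a''>0$ there, and has $\liminf_{|z|\to\infty}a(z)>a_*$.

**Theorem 3.** *For every $m$-peak link there is $\rho_0>0$ with the following property. For each $\rho<\rho_0$ there is a conditional density $f(t\mid z)$ with this link such that the laws*

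$$P_\theta:\qquad X\sim N(0,I_p),\qquad T\mid X\sim f(\cdot\mid\theta^\top X)$$

*belong to $\mathcal P_m(\rho,A)$ for all large $A$. There is a prior on $s$-sparse unit vectors for which the following hold whenever $n\le cd^m(\log p)^{-4m}$. The density $f$ and the constants $c,C$ do not depend on $(n,p,s)$.*

*(a) There is a $\mathrm{VSTAT}(n)$ oracle against which every algorithm that makes $Q$ queries and outputs a unit vector $\hat\theta$ satisfies, on average over the prior,*

$$E(\hat\theta^\top\theta)^2\le 2/p+CnQ\,p^{-(\log p)/5}.$$

*(b) Let $E_1$ refer to $n$ observations from $P_\theta$ with $\theta$ drawn from the prior. Let $E_0$ refer to $n$ observations in which $X$ and $T$ are independent with the same marginals. If $S$ is a sum of square-integrable functions, each involving at most $(\log p)^2$ observations, then*

$$|E_1S-E_0S|\le(\operatorname{Var}_0S)^{1/2}.$$

Thus polynomially many queries cannot produce a vector with nonvanishing correlation with $\theta$, and low-degree statistics cannot strongly separate the model from independence. The last theorem locates the critical value exactly.

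**Theorem 4.** *For every $m\ge1$ and $\rho_0>0$ there is an $m$-peak link such that Theorem 3 holds with this $\rho_0$, while for every $\rho>\rho_0$ the link satisfies (C4) with $k=1$ under the Gaussian design, for all large $A$.*

Taking $\rho_0>\rho$ shows that the exponent $m$ in Theorem 1(a) is matched by the lower bounds for every $m$ and $\rho$. Now fix the link of Theorem 4 and let $s=p$. Up to logarithms, polynomial-time estimation needs $p$ observations if $\rho>\rho_0$. If $\rho<\rho_0$, it needs $p^m$ in the sense of Theorem 3. Without a limit on computation, order $p$ suffices in both cases. The factor $1+\rho$ in the definition of visibility therefore cannot be enlarged.

**Remark 1.** In Theorem 3 the function $L$ is known and depends on $x$ only through the index. In Theorem 1 it is unknown and unstructured. Leaving $L$ unstructured, as proposed in Remark 1 of Yoshida (2022), thus does not raise the worst-case computational threshold.

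## 4 Conclusion

The single-index model removes the statistical curse of dimensionality from EVI regression. For links with one highest peak, the minimax rate is also attained in polynomial time from about $\min(p,s^2)$ observations. With several peaks a computational curse can return, and the second-order parameter decides whether it does.

The results have limitations. Theorem 3 concerns two restricted models of computation, and it does not say that every link with crossing number $m$ is hard. The estimator is not adaptive to $\rho$ or $s$. Its constants are very large, so we make no claim about its numerical performance.

## Appendix A: Log-concave distributions

In the proofs, $c$ and $C$ denote positive constants that depend only on $(m,\rho,A)$, unless stated otherwise. We write $\nu(f)=\int f\,d\nu$, and $\|\cdot\|_r$ is the $L^r$ norm. We use three standard facts (Borell 1975; Lovász and Vempala 2007; Carbery and Wright 2001).

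**(L1)** Log-concavity is preserved by affine maps, conditioning on convex sets, and weak limits. A log-concave measure has a log-concave density on the affine hull of its support.

**(L2)** A log-concave density $f$ on $\mathbb R^N$ with mean zero and identity covariance satisfies $f(y)\le C_Ne^{-c_N\|y\|}$. If $N=1$ and $F$ is its distribution function, then $f\ge c\min(F,1-F)$.

**(L3)** Under a log-concave measure in any dimension, a polynomial $Q$ of degree $k$ satisfies $\|Q\|_r\le C_kr^k\|Q\|_1$ for $r\ge1$.

By (C1), (L3) also holds under $P_X$, with a larger constant. Likewise, for orthonormal $u,v$, both $u^\top X$ and $(u^\top X,v^\top X)$ have densities bounded by $Ce^{-c\|y\|}$. The density of $u^\top X$ is at least $c\beta$ between its quantiles of orders $\beta$ and $1-\beta$.

## Appendix B: Technical lemmas

A *node set* is a tuple $\mathbf z=(z_1,\dots,z_k)$, $1\le k\le m$, satisfying (4). Its points lie in $[-C,C]$. Define

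$$\Pi(z)=\lambda\prod_j(z-z_j),\qquad \omega_h(z)=h^{-1}\sum_j(1-|z-z_j|/h)_+ ,$$

where $\lambda>0$ is chosen so that $E\Pi(Z)^2=1$. Since $Z$ has a bounded density and bounded moments, $c\le\lambda\le C$.

**Lemma 1.** *For $0<h\le c$ and every polynomial $Q$ on $\mathbb R^p$ of degree at most $k$,*

$$\min_{\beta\in\mathbb R}E\{Q(X)-\beta\Pi(Z)\}^2\le CE[\omega_h(Z)Q(X)^2]+ChE[Q(X)^2]. \tag{5}$$

*Proof.* By (C1), it suffices to prove (5) under $\mu$. By (4), $\mu$ and its normalized restrictions to large balls satisfy

$$\nu(Z^2)\le C_1,\qquad \nu((z_1-Z)_+)\ge c_1,\qquad \nu((Z-z_k)_+)\ge c_1. \tag{6}$$

After a passage to the limit, it is enough to treat compactly supported log-concave $\nu$ satisfying (6).

We first reduce the dimension, by the localization method of Lovász and Simonovits (1993) and Fradelizi and Guédon (2006). For fixed $Q$, statements (5) and (6) involve $\nu$ only through the integrals of seven continuous functions. These are $Q^2$, $Q\Pi$, $\Pi^2$, $\omega_hQ^2$, and the three in (6). Collect them in a vector $\mathbf f$ and put $\mathbf b=\nu(\mathbf f)$.

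The log-concave probability measures on a fixed closed ball with these integrals form a weakly compact set. Replace $\nu$ by a member whose mean $\bar x$ has maximal norm. Suppose its support has dimension $N\ge8$. The map

$$v\mapsto\int_{\{v^\top(x-\bar x)>0\}}(\mathbf f-\mathbf b)\,d\nu\in\mathbb R^7$$

is continuous and odd on the sphere $S^{N-1}$ of directions in the affine hull. By the Borsuk–Ulam theorem it has a zero. Conditioning on the two corresponding half-spaces gives two members of the same compact set. Their means are distinct and have $\bar x$ as a proper convex combination, contradicting maximality. Hence $N\le7$.

By (6), the standard deviation $\sigma$ of $Z$ under $\nu$ lies in $[c,C]$. Choose affine coordinates $y\in\mathbb R^N$ in which $\nu$ has mean zero and identity covariance, and $Z=\sigma y_1+\bar z$. Let $f$ be the density. By (6) and the Cauchy–Schwarz inequality, both $\{Z\le z_1-c_1/2\}$ and $\{Z\ge z_k+c_1/2\}$ have mass at least $c_2$.

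Choose constants so that the convex set $K=\{\|y\|\le C,\ f(y)\ge c\}$ has mass at least $1-c_2/2$. Then $K$ contains points $y^-$ and $y^+$ of those two sets. Since $f\le C$, the volume of $K$ is at least $c$. Being bounded and convex, $K$ contains a ball of radius $c$, with centre $y^0$ say. Each hyperplane $\{Z=z_j\}$ contains a point $wy^0+(1-w)y^\pm$ with $c\le w\le1$. By convexity, $K$ contains a ball of radius $c$ centred at that point.

Let $Q_j(y_2,\dots,y_N)$ be the restriction of $Q$ to $\{Z=z_j\}$, and let $|\cdot|$ be the Euclidean norm of the coefficients. Dimension and degree are now bounded, so equivalence of norms gives $|Q|^2\le C\nu(Q^2)$. On the part of the $j$th ball where $|Z-z_j|\le h/2$, we have $\omega_h\ge1/(2h)$ and $Q^2\ge Q_j^2-Ch|Q|^2$. Integrating over a cylinder in this part gives

$$|Q_j|^2\le C\nu(\omega_hQ^2)+Ch\,\nu(Q^2).$$

Let $L_j$ be the Lagrange basis polynomials for $\mathbf z$. The polynomial $Q-\sum_jL_j(Z)Q_j$ vanishes on all $k$ hyperplanes. It has degree at most $k$ in $y_1$, and its coefficient of $y_1^k$ is a constant because $\deg Q\le k$. It therefore equals $\beta\Pi(Z)$ for some $\beta\in\mathbb R$. Thus $\nu((Q-\beta\Pi)^2)\le C\sum_j|Q_j|^2$, which proves (5). ∎

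Call a bounded function $W(X,Y)$ a *$\delta$-localizer* for $\mathbf z$ if there are $h\le\delta$ and a function $W^0(X)$ such that

$$W^0\ge\omega_h(Z),\qquad E[W^0\Pi(Z)^2]\le\delta,\qquad \|E[W\mid X]-W^0\|_2\le\delta .$$

Throughout, $\delta$ is smaller than a suitable constant. Put $\psi(v)=\min\{1,(2-|v|)_+\}$.

**Lemma 2.** *There is a finite set $\mathcal W_\delta$ of weights $\sum_iq_iI(T>i)$, depending only on $(\delta,m,\rho,A)$, that contains a $\delta$-localizer for the node set in (C4).*

*Proof.* Take $h\le\delta$ small. Choose $\tilde a\in Ah\mathbb Z\cap[0,A]$ with $|\tilde a-a_0|\le Ah$, and define

$$K_h(v)=Ah^{-1}\psi\Big(\frac{v-\tilde a}{2Ah}\Big),\qquad W^0=\ell(X)K_h(a(Z)).$$

If $|Z-z_j|\le h$, then $W^0\ge1/h$. Hence $W^0\ge\omega_h(Z)$. By (C4), $W^0$ vanishes unless $Z$ is within $C\sqrt h$ of a node. So $E[W^0\Pi^2]\le C\sqrt h\le\delta$ for small $h$.

Put $b=\tilde a+1/(2A)$. For small $h$, $K_h$ vanishes on $[b,\infty)$, and (C4) gives

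$$(1+\rho)a(Z)\ge b+1/(4A).$$

Consider the compact set $\{|\zeta|\le e^{-b}\}\cup[e^{-b},1]\subset\mathbb C$, whose complement is connected. The function equal to $0$ on the disc and to $K_h(-\log\zeta)$ on the segment is continuous on this set and holomorphic in its interior. By Mergelyan's theorem (Rudin 1987, Theorem 20.5), a polynomial $q(\zeta)=\sum_iq_i\zeta^i$ approximates it uniformly to within any $\eta>0$. By symmetry we may take the $q_i$ real. Cauchy's estimate on the disc gives $|q_i|\le\eta e^{bi}$.

For $W=\sum_iq_iI(T>i)$, inequality (1) now yields

$$|E[W\mid X]-W^0|\le A\eta+A\sum_i|q_i|e^{-i(b+1/(4A))}\le C\eta .$$

Take $\eta=\delta/C$. The polynomial depends on the model only through $\tilde a$, which has finitely many possible values. ∎

**Lemma 3.** *Let $W$ be a $\delta$-localizer for $\mathbf z$ with $|W|\le\bar W$, where $\bar W\ge1$. Solve (2), with $C_0$ a large constant, on $n'\ge C'd^m(\log p)^{4m+1}$ fresh observations, where $C'$ may also depend on $(\delta,\bar W,\xi)$. With probability at least $1-\xi$,*

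$$\|F(X)-\Pi(Z)^2\|_1\le C\sqrt\delta .$$

*If $k=1$, the output $u$ of Step 3 also satisfies $\operatorname{dist}(u,\theta)\le C\sqrt\delta$.*

*Proof.* Let $\Sigma_V=E\hat\Sigma_V$, and let $N\le(2p)^k$ be the length of $\Phi$. We claim that, with probability at least $1-\xi$,

$$|\langle\hat\Sigma_V-\Sigma_V,M\rangle|\le\delta\max\{1,\langle\Sigma_1,M\rangle\} \tag{7}$$

for $V\in\{1,W\}$ and all $M\succeq0$ with $\sum|M_{ij}|\le C_0s^k$.

Suppose $s^2\le p$. By (L3), each entry of $V\Phi\Phi^\top$ has $L^r$ norm at most $C\bar Wr^{2k}$. The Marcinkiewicz–Zygmund inequality with $r=2\log p$ gives

$$E\max_{i,j}|(\hat\Sigma_V-\Sigma_V)_{ij}|\le C\bar W(\log p)^{2k+1/2}/\sqrt{n'} .$$

Markov's inequality proves (7).

Suppose $s^2>p$, and put $\tilde\Phi=\Sigma_1^{-1/2}\Phi(X)$. The polynomial $\|\tilde\Phi\|^2$ has degree $2k$ and mean $N$. By (L3),

$$\big\|E[\|\tilde\Phi\|^2\tilde\Phi\tilde\Phi^\top]\big\|\le CN,\qquad E\max_{i\le n'}\|\tilde\Phi_i\|^4\le CN^2(\log n')^{4k}.$$

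For independent centred symmetric $N\times N$ matrices $S_i$, Tropp (2016) shows that

$$E\Big\|\sum S_i\Big\|\le C\Big(\log N\,\Big\|\sum ES_i^2\Big\|\Big)^{1/2}+C\log N\,\big(E\max_i\|S_i\|^2\big)^{1/2}.$$

Hence the expected operator norm of $\Sigma_1^{-1/2}(\hat\Sigma_V-\Sigma_V)\Sigma_1^{-1/2}$ is at most

$$C\bar W\left\{\sqrt{N\log p/n'}+N\log p\,(\log n')^{2k}/n'\right\}.$$

This is as small as we wish when $C'$ is large, and (7) follows again.

Assume (7). Since $\sum_j|\theta_j|\le\sqrt s$, the coefficient vector $w$ of $\Pi(\theta^\top x)$ satisfies $(\sum|w_i|)^2\le C_0s^k/2$. Thus $ww^\top$ is feasible in (2). Its objective value is at most $C\delta$, by the definition of a localizer and (L3). Consequently $|EF-1|\le C\delta$, $E[WF]\le C\delta$, and

$$E[\omega_hF]\le E[WF]+\delta\|F\|_2\le C\delta .$$

Write $F=\sum_iQ_i^2$ with $\deg Q_i\le k$, and decompose $Q_i=\beta_i\Pi+R_i$ with $E[R_i\Pi]=0$. Summing (5) over $i$ gives $\sum ER_i^2\le C\delta$, and hence $|\sum\beta_i^2-1|\le C\delta$. Expanding the squares and using the Cauchy–Schwarz inequality proves the first assertion.

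If $k=1$, the gradient of $Q_i$ is $\beta_i\lambda\theta+\nabla R_i$, and (C1) gives $\sum\|\nabla R_i\|^2\le C\sum\operatorname{Var}R_i\le C\delta$. The block $\sum\nabla Q_i\nabla Q_i^\top$ of $\hat M$ is therefore within $C\sqrt\delta$ of $\lambda^2\theta\theta^\top$ in operator norm. The Davis–Kahan theorem completes the proof. ∎

**Lemma 4.** *Let $k\ge2$. The zeros $\mathbf z'$ of $\Pi'$ form a node set. Moreover, there are $\eta(\delta)>0$ and a finite set $\mathcal V_\delta$ of bounded functions, depending only on $(\delta,m,\rho,A)$, with the following property. If $\|F-\Pi^2\|_1\le\eta(\delta)$, then $V(F(X))$ is a $\delta$-localizer for $\mathbf z'$ for some $V\in\mathcal V_\delta$.*

*Proof.* The zeros interlace, so only the gaps in (4) need checking. This is a classical observation of M. Riesz. Suppose that $y<y'$ are consecutive zeros of $\sum_j(z-z_j)^{-1}$ with $y'-y<1/A$. Then $(y'-z_{j+1})^{-1}>(y-z_j)^{-1}$ for $j<k$, and $(y'-z_1)^{-1}>0>(y-z_k)^{-1}$. Adding these inequalities gives $0>0$, a contradiction.

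Let $v_j=\Pi(z_j')^2$. This is the maximum of $\Pi^2$ on $[z_j,z_{j+1}]$, so $c\le v_j\le C$. Also $|\Pi(z)^2-v_j|\le C_2h^2$ when $|z-z_j'|\le h$. Round $v_j$ down to $\tilde v_j\in C_2h^2\mathbb Z$, and put

$$V(v)=h^{-1}\sum_j\psi\Big(\frac{v-\tilde v_j}{2C_2h^2}\Big),\qquad W^0=V(\Pi(Z)^2).$$

For fixed $h$ there are finitely many possible $V$. The function $W^0$ dominates the function $\omega_h$ associated with $\mathbf z'$.

On the support of $W^0$ we have $|\Pi'(Z)|\le C$. For small $h$, a change of variables gives

$$E[W^0\Pi'(Z)^2]\le C\int V(\Pi(z)^2)|\Pi'(z)|\,dz\le Ck\int V(y^2)\,dy\le Ch .$$

The normalized polynomial of $\mathbf z'$ is a bounded multiple of $\Pi'$. Finally, $V$ is bounded by $C/h$ and has Lipschitz constant at most $C/h^3$, so $\|V(F)-W^0\|_2^2\le Ch^{-4}\eta(\delta)$. Choose first $h$ and then $\eta(\delta)$ small. ∎

The remaining lemmas use two consequences of the conditions. Put $\bar F_t(x)=P(T>t\mid X=x)$ and $\pi_t=\bar F_{t+1}/\bar F_t$. By (1), there is a constant $t_0$ such that, for $t\ge t_0$,

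$$ce^{-ta(Z)}\le\bar F_t(X)\le Ce^{-ta(Z)},\qquad |\pi_t(X)-g(Z)|\le Ce^{-\rho ta(Z)}. \tag{8}$$

Next, by (C4), $a$ changes by at least $c$ across $[z_1,z_1+1/(2A^2)]$. By the mean value theorem and (C3), this interval has a subinterval $J_0$ such that

$$|J_0|\ge c_3,\qquad P(Z\in J_0)\ge c,\qquad |g'|\ge c_3\ \text{ and }\ a\le(1+\rho)a_*\ \text{ on }J_0. \tag{9}$$

**Lemma 5.** *For each $\epsilon\in(0,1)$ there are $\eta_0>0$, a threshold $t$ and a finite set of step functions with the following property. Suppose that a list $\mathcal L$ of unit vectors contains some $u$ with $\operatorname{dist}(u,\theta)\le\eta_0$. Then the minimizer $u_0$ of (3) on $C'\log(2|\mathcal L|)$ fresh observations satisfies $\operatorname{dist}(u_0,\theta)\le\epsilon$ with probability at least $1-\xi$. Here $C'$ may also depend on $(\epsilon,\xi)$.*

*Proof.* Up to an additive constant, the expectation of a summand in (3) is

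$$\mathcal R(u,\varphi)=E[\bar F_t(X)\{\pi_t(X)-\varphi(U)\}^2],\qquad U=u^\top X.$$

Use the step functions with jumps in $\eta_0\mathbb Z$ and values in $\eta_0\mathbb Z\cap[0,1]$ that vanish outside $[-1/\eta_0,1/\eta_0]$. If $\operatorname{dist}(u,\theta)\le\eta_0$, then (8), (C3) and Chebyshev's inequality show that one of them satisfies

$$\mathcal R(u,\varphi)\le Ce^{-(1+2\rho)a_*t}+C\eta_0^2 .$$

If $\operatorname{dist}(u,\theta)>\epsilon$, the density of $(Z,U)$ is at most $C/\epsilon$. For each value of $U$, the set $\{z\in J_0:|g(z)-\varphi(U)|\le\sigma\}$ has length at most $C\sigma$. Therefore

$$P\{Z\in J_0,\ |g(Z)-\varphi(U)|\le\sigma\}\le P(|U|>R)+CR\sigma/\epsilon .$$

With a large constant $R$ and $\sigma=c\epsilon$, this is at most $P(Z\in J_0)/2$. For large $t$, (8) and (9) then give, for every $\varphi$,

$$\mathcal R(u,\varphi)\ge c\epsilon^2e^{-(1+\rho)a_*t}.$$

Since $a_*\in[1/A,A]$, we can choose $t$ and then $\eta_0$ so that the two bounds are separated by a positive constant. Hoeffding's inequality and a union bound finish the proof. ∎

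Let $\mathcal C$ be the interval between the quantiles of $Z$ of orders $1/(4A)$ and $1-1/(4A)$.

**Lemma 6.** *There is $c_*>0$ such that the following holds. Let $u$ be a unit vector, $\Delta=\theta-u$ and $\|\Delta\|\le\epsilon\le c_*$. Let $I=[z,z+h)$ with $z\in\mathcal C$ and $h\le\epsilon$, and let $t_0\le t\le c_*/\epsilon$. Denote by $\nu$ the law of $X$ given $U\in I$ and $T>t$. Then:*

*(a) $che^{-a(z)t}\le P(U\in I,T>t)\le Che^{-a(z)t}$.*

*(b) Every unit vector $v$ satisfies $\nu(e^{c|v^\top X|})\le C$. If $v\perp u$, then $\operatorname{Var}_\nu(v^\top X)\ge c$.*

*(c) $\|\pi_t(X)-g(z)-g'(z)\Delta^\top X\|_{L^2(\nu)}\le C(h+\epsilon^2+e^{-\rho a(z)t})$.*

*(d) Apply the sampling rule of Step 4 to disjoint bins $I_b=[y_b,y_b+h)\subset\mathcal C$, with any $\tau\le c$ such that $\epsilon\log(1/\tau)\le c$. With probability at least $1-Ch^{-1}e^{-cn'h\tau}$, every bin supplies $2r$ points, $t_0\le t_b\le c_*/\epsilon$, and $c\tau\le e^{-a(y_b)t_b}\le C\tau$.*

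*Proof.* Since $E|U-Z|\le C\epsilon$ and $Z$ has a bounded density,

$$\sup_y|P(U\le y)-P(Z\le y)|\le C\sqrt\epsilon . \tag{10}$$

By Appendix A, $ch\le P(U\in I)\le Ch$. Let $P_I$ be the law of $X$ given $U\in I$. Under $P_I$, the density of $v^\top X$ is at most $Ce^{-c|y|}$ for each unit $v\perp u$. As $U$ is bounded, all unit projections of $X$ have a bounded exponential moment. In particular $|Z-z|\le\epsilon S$, where $S=1+|\Delta^\top X|/\epsilon$ satisfies $P_I(e^{cS})\le C$.

By (8),

$$ce^{-Ac_*S}\le e^{a(z)t}\bar F_t(X)\le Ce^{Ac_*S}.$$

For small $c_*$, this proves (a) and shows that $d\nu/dP_I$ is bounded in $L^2(P_I)$. The Cauchy–Schwarz inequality then gives the exponential moment in (b). It also gives $\nu(|v^\top X-y|\le\sigma)\le C\sqrt\sigma$ for $v\perp u$ and all $y$, which proves the variance bound.

By (8) and Taylor's formula, the function in (c) is bounded in absolute value by

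$$C\{h+\epsilon^2S^2+e^{-\rho a(z)t}e^{\rho Ac_*S}\}.$$

This proves (c).

For (d), part (a) provides integers $t_b^-<t_b^+$ within $C$ of $\log(1/\tau)/a(y_b)$ such that $P(U\in I_b,T>t_b^-)\ge2h\tau$ and $P(U\in I_b,T>t_b^+)\le h\tau/2$. Both lie in $[t_0,c_*/\epsilon]$. By Chernoff's bound, $t_b^-<t_b\le t_b^+$ except with probability $2e^{-cn'h\tau}$. Another application gives at least $2r$ exceedances in the second subsample if $c_r$ is small. There are at most $C/h$ bins. ∎

**Lemma 7.** *Suppose that $J\subset\mathcal C$, $|J|\ge c$, and $\varsigma g'\ge c$ on $J$. There are constants $\alpha,\kappa,c_0,\epsilon_0>0$ such that the following holds. If $\|u-\theta\|\le\epsilon\le\epsilon_0$ and $n'\ge R\Lambda\epsilon^{-2-1/\rho}$ with $R\ge1$, then*

$$P\{\|u^+-\theta\|>(1-c_0)\epsilon\}\le C/R .$$

*Proof.* We choose $\alpha$, $c_0$, $\kappa$ and $\epsilon_0\le\kappa$ in this order. Since $n'h\tau\ge\kappa^{1+1/\rho}R/\epsilon$, the event in Lemma 6(d) fails with probability at most $C/R$ once $\kappa$ is fixed.

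On that event, condition on the thresholds and on which observations are retained in which bin. The retained points are then independent. In bin $b$, $X$ has the law $\nu_b$ of Lemma 6 and $E[D\mid X]=\pi_{t_b}(X)$. By Lemma 6(b) and (c),

$$\|E\hat G-H\Delta\|\le C\kappa\epsilon,\qquad H=\frac1B\sum_b\varsigma g'(y_b)\operatorname{Cov}_{\nu_b}(X),$$

with $C$ independent of $\kappa$.

The matrix $H$ satisfies $0\preceq H\preceq CI_p$ and $v^\top Hv\ge c\|v\|^2$ for $v\perp u$. Since $|u^\top\Delta|=\|\Delta\|^2/2$, we have $\Delta^\top H\Delta\ge c\|\Delta\|^2$ for small $\epsilon_0$. With $\alpha=1/C$, it follows that

$$\|\Delta-\alpha H\Delta\|^2\le\|\Delta\|^2-\alpha\Delta^\top H\Delta\le(1-2c_0)^2\epsilon^2 .$$

The vector $\hat G$ averages $Br\ge cn'\tau$ independent terms with sub-exponential projections. The unit vectors with at most $s+s'$ nonzero entries have $1/2$-nets, one for each support, of total size at most $\exp(C\kappa^{-2}\Lambda)$. Bernstein's inequality gives

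$$P\Big\{\max_{|S|\le s+s'}\|(\hat G-E\hat G)_S\|>\kappa\epsilon\Big\}\le2\exp\{C\kappa^{-2}\Lambda-c\kappa^{2+1/\rho}R\Lambda\}.$$

For fixed $\kappa$, this probability is at most $C/R$.

Let $v=u+\alpha\hat G$, and let $\tilde v$ be its thresholded version. Let $S$ be the union of the retained coordinates and the support of $\theta$. Outside the exceptional events,

$$\|v_S-\theta\|\le(1-2c_0+C\kappa)\epsilon .$$

If $s'=p$, then $\tilde v=v_S$. Otherwise $v_S-\tilde v$ consists of the $|S|-s'$ smallest entries of $v_S$, whereas $v_S-\theta$ contains at least $|S|-s$ entries of $v_S$. Thus

$$\|v_S-\tilde v\|^2\le\frac{|S|-s'}{|S|-s}\|v_S-\theta\|^2\le\kappa^2\|v_S-\theta\|^2 .$$

Finally, $\|\tilde v-\theta\|^2=(\|\tilde v\|-1)^2+\|\tilde v\|\,\|u^+-\theta\|^2$. For small $\kappa$ and $\epsilon_0$, we conclude that

$$\|u^+-\theta\|\le(1-\epsilon)^{-1/2}(1+\kappa)(1-2c_0+C\kappa)\epsilon\le(1-c_0)\epsilon .$$

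This proves the lemma. ∎

## Appendix C: Proof of Theorems

*Proof of Theorem 1.* We bound the failure probability by a constant multiple of $\xi$, which suffices. Let $\epsilon_0$ be a small constant, and take $\eta_0$ from Lemma 5 with $\epsilon=\epsilon_0$.

*Initialization.* With $C$ as in Lemma 3, choose $\delta_1,\dots,\delta_m$ successively so that

$$C\sqrt{\delta_1}\le\eta_0,\qquad C\sqrt{\delta_j}\le\eta(\delta_{j-1})\quad(j\ge2).$$

For each $k\le m$, start Steps 1–3 from every $W\in\mathcal W_{\delta_k}$. At degree $j<k$, use every $V\in\mathcal V_{\delta_j}$. Each degree $j$ has its own subsample and the tolerance $\delta_j$.

By Lemmas 2–4, applied conditionally on the earlier subsamples, one branch ends within $\eta_0$ of $\pm\theta$ with probability at least $1-m\xi$. The list has bounded length. For part (b), use instead an $\eta_0$-net of the $s$-sparse unit vectors, for which $\log|\mathcal L|\le C\Lambda$.

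In both cases, Lemma 5 gives $\operatorname{dist}(u_0,\theta)\le\epsilon_0$. The conditions are invariant under $(\theta,a)\mapsto(-\theta,a(-\,\cdot))$, so we may assume that $\|u_0-\theta\|\le\epsilon_0$.

*Choice of $J$.* Let $C_3$ bound $|g''|$, and put $l=\min\{c_3/2,c_3/(4C_3)\}$. On a fresh subsample of large constant size, consider the intervals $[il,(i+1)l]$ that lie between the empirical quantiles of $u_0^\top X$ of orders $1/(2A)$ and $1-1/(2A)$. By (10) and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\xi$ they all lie in $\mathcal C$ and one lies in $J_0$.

At each endpoint $z$, estimate $g(z)$ by the proportion of points with $T>t+1$ among those with $u_0^\top X\in[z,z+\epsilon_0)$ and $T>t$, where $t=\log(1/\epsilon_0)$. By Lemma 6, the bias is at most $C(\epsilon_0+\epsilon_0^{\rho/A})$. So, for small $\epsilon_0$ and a large enough constant sample size, all errors are at most $c_3l/8$ with probability at least $1-\xi$.

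Let $J$ be the interval with the largest absolute estimated increment, and let $\varsigma$ be the sign of that increment. The true increment of $\varsigma g$ across $J$ is at least $c_3l/2$. Hence $\varsigma g'\ge c_3/4$ on $J$. Neither $l$ nor this bound depends on $\epsilon_0$, so $\epsilon_0$ can also be taken small enough for Lemma 7.

*Iteration.* Put $\epsilon_j=(1-c_0)^j\epsilon_0$. For $j=0,\dots,K-1$, apply Step 4 with

$$\epsilon=\epsilon_j,\qquad n'=\lceil R_j\Lambda\epsilon_j^{-2-1/\rho}\rceil,\qquad R_j=\xi^{-1}(1-c_0)^{-(K-j)}.$$

By Lemma 7, the final error is at most $\epsilon_K$ except with probability $\sum_jC/R_j\le C\xi$. The sample sizes grow geometrically, and their sum is of order $\xi^{-1}\Lambda\epsilon_K^{-2-1/\rho}$. Take the largest $K$ for which at most $n/2$ observations are used. This is possible in both parts because $\Lambda\le2d\log p$. Then $\epsilon_K\le Cr_n$, with $C$ depending also on $\xi$. ∎

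*Proof of Corollary 1.* Part (a) is immediate.

For (b), compute $u=\hat\theta$ from half of the sample, and put $\epsilon=Cr_n+n^{-1/(2+1/q+1/\rho)}$. We may assume that $\epsilon$ is small and that $\|u-\theta\|\le\epsilon$. For the new covariate, $z=u^\top X$ is within $C'\epsilon$ of $Z$ except with probability $\xi/3$. With $w=\epsilon^{1/q}$, the interval $[z-w,z+w]$ then lies in $\mathcal C$.

Apply the sampling rule of Step 4 on this interval, with $h=\epsilon w$, $\tau=\epsilon^{1/\rho}$ and $n'=\lfloor n/4\rfloor$. Lemma 6(d) applies, and $n'h\tau\ge c/\epsilon$. Let $\bar D_b$ be the mean of $D$ in bin $b$. Let $\mathcal K$ be a Lipschitz kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,q-1$. Set

$$\hat g(z)=\frac hw\sum_b\mathcal K\Big(\frac{y_b-z}{w}\Big)\bar D_b .$$

By Lemma 6, the conditional bias is at most $C'(\epsilon+h/w+w^q)\le C'\epsilon$. The conditional variance is at most $C'/(n\tau w)\le C'\epsilon^2$. Truncate $\hat g$ to $[e^{-A},e^{-1/A}]$ and put $\hat\gamma=-1/\log\hat g$. Chebyshev's inequality gives the result. ∎

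*Proof of Theorem 2.* We adapt the tail perturbation of Hall and Welsh (1984). Take $X\sim N(0,I_p)$ and $a(z)=2+\tanh z$. For large $A$, (C3) and (C4) hold with $k=1$. Constants in this proof depend only on $\rho$.

By the Varshamov–Gilbert bound, there are $(s-1)$-sparse unit vectors $v_1,\dots,v_M\in\mathbb R^{p-1}$ at mutual distance at least $1/2$, with $M\ge2$ and $\log M\ge c\Lambda$. For $\epsilon\le1/2$, put

$$\theta_0=(1,0,\dots,0),\qquad \theta_i=(\sqrt{1-\epsilon^2},\ \epsilon v_i).$$

These vectors are $\epsilon/2$-separated in $\operatorname{dist}$.

Given $x$, write $b_i=a(\theta_i^\top x)$ and $\delta_i=|b_i-b_0|$. Put $t_i=\log(1/\delta_i)/(\rho b_i)$ if $0<\delta_i<1$, and $t_i=0$ otherwise. Under $P_i$, let $T\ge0$ have hazard rate $b_0$ on $[0,t_i)$ and $b_i$ afterwards.

Set $\ell(x)=e^{(b_i-b_0)t_i}$. It is bounded above and below because $\delta_it_i\le C$. For $t\ge t_i$ the survival function is exactly $\ell(x)e^{-b_it}$. For $t<t_i$ its relative deviation from this expression is at most

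$$C\delta_i(t_i-t)=Ce^{-\rho b_it_i}(t_i-t)\le Ce^{-\rho b_it}.$$

Thus (1) holds for large $A$.

The Kullback–Leibler divergence of $P_i$ from $P_0$ is at most

$$CE[e^{-b_0t_i}\delta_i^2]\le CE\delta_i^{2+1/\rho}\le C\epsilon^{2+1/\rho}.$$

For $\epsilon=c\min(1,r_n)$, the divergence for $n$ observations is at most $(\log M)/16$. Theorem 2.5 of Tsybakov (2009) gives the claim. ∎

*Proof of Theorem 3.* Constants may now depend on the link and on $\rho$. Let $\phi$ be the standard normal density, and let $z_1<\dots<z_m$ be the zeros of $He_m$.

*Quadrature on the level sets.* Choose smooth maps $x_j(\sigma)$ near $0$, with $x_j(0)=z_j$ and $x_j'>0$, such that $a(x_j(\sigma))$ is even in $\sigma$ and independent of $j$. By the Morse lemma one can take $a(x_j(\sigma))=a_*+\sigma^2$. On polynomials $P$ of degree at most $2m-1$, consider the $2m$ functionals

$$\frac{P(x_j(\sigma))+P(x_j(-\sigma))}2,\qquad \frac{P(x_j(\sigma))-P(x_j(-\sigma))}{2\sigma}.$$

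They are smooth and even in $\sigma$. At $\sigma=0$ they equal $P(z_j)$ and $x_j'(0)P'(z_j)$, which form a basis of the dual space. For small $\sigma$, therefore, $\int P\phi$ is a combination of them with smooth even coefficients $\lambda_j(\sigma)$ and $\tilde\lambda_j(\sigma)$.

Gauss–Hermite quadrature shows that $\lambda_j(0)>0$ and $\tilde\lambda_j(0)=0$. By evenness, $\tilde\lambda_j(\sigma)=O(\sigma^2)$. Hence $w_j(\sigma)=\{\lambda_j(\sigma)+\tilde\lambda_j(\sigma)/\sigma\}/2$ is continuous and positive on some $[-\sigma_0,\sigma_0]$, and

$$\sum_j\{w_j(\sigma)P(x_j(\sigma))+w_j(-\sigma)P(x_j(-\sigma))\}=\int P\phi .$$

Reduce $\sigma_0$ so that the intervals $x_j([-\sigma_0,\sigma_0])$ are disjoint, and let $V$ be their union. Define

$$\ell(x_j(\sigma))=\frac{w_j(\sigma)}{x_j'(\sigma)\phi(x_j(\sigma))},$$

and extend $\ell$ to a continuous function on $\mathbb R$ that is bounded away from $0$ and $\infty$. Then

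$$\int_V He_i\,\ell\,ae^{-at}\phi\,dz=0,\qquad 1\le i\le2m-1,\quad t\ge0. \tag{11}$$

Define $\rho_0>0$ by $(1+\rho_0)a_*=\inf_{z\notin V}a(z)$.

*Hiding the other levels in the remainder.* Let $\rho<\rho_0$. Choose an interval around $z_1$ on which $(1+\rho)a\le(1+\rho_0)a_*$. Hermite polynomials are linearly independent on this interval. So there are continuous functions $\beta_i$ supported in it with $\int\beta_iHe_j\phi=I(i=j)$ for $1\le i,j\le2m-1$. For $t\ge t_1$, put

$$f(t\mid z)=\ell(z)a(z)e^{-a(z)t}-\sum_{i=1}^{2m-1}b_i(t)\beta_i(z),\qquad b_i(t)=\int_{V^c}He_i\,\ell\,ae^{-at}\phi\,dz .$$

Since $|b_i(t)|\le Ce^{-(1+\rho_0)a_*t}$, the sum is bounded in absolute value by $Ce^{-(1+\rho)a(z)t}$. For a large constant $t_1$, $f$ is therefore at least half its leading term and has mass at most $1/2$ on $[t_1,\infty)$. Spread the remaining mass uniformly on $[0,t_1)$.

Then (1) holds for large $A$, and (C4) holds with $a_0=a_*$. By (11) and the choice of the $\beta_i$,

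$$\int He_i(z)f(t\mid z)\phi(z)\,dz=0,\qquad 1\le i\le2m-1, \tag{12}$$

for $t\ge t_1$. Identity (12) also holds for $t<t_1$, where $f(t\mid z)=\{1-\int_{t_1}^\infty f(t'\mid z)\,dt'\}/t_1$.

*Correlations.* Let $f(t)$ be the marginal density of $T$, and put $L_\theta=f(T\mid\theta^\top X)/f(T)$. For $t\ge t_1$, we have $f(t\mid z)\le Ce^{-a_*t}$ and $f(t)\ge ce^{-3a_*t/2}$. Hence $E_0L_\theta^2\le C$. Expand $L_\theta$ in Hermite polynomials of $\theta^\top X$. By (12), the degrees $1,\dots,2m-1$ are absent. Since $E[He_i(u^\top X)He_j(v^\top X)]=I(i=j)\,i!\,(u^\top v)^i$, we obtain

$$\Gamma(u,v):=E_0[L_uL_v]-1,\qquad |\Gamma(u,v)|\le C|u^\top v|^{2m}. \tag{13}$$

For the prior, take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Independently in each block, place $\pm s^{-1/2}$, with a random sign, at a uniform position. Then $E(w^\top\theta)^2\le2/p$ for every unit vector $w$. For $u$ in the support of the prior, $u^\top\theta$ is a sum of independent centred terms bounded by $1/s\le d^{-1/2}$, with total variance at most $2/d$. Bernstein's inequality gives

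$$P(|u^\top\theta|>y/\sqrt d)\le2e^{-y/5},\qquad y\ge1. \tag{14}$$

*Part (a).* Let the oracle answer $E_0\varphi$ whenever this is permitted, and $E_\theta\varphi$ otherwise. Fix a query $\varphi$. Let $\mathcal S$ be the set of $\theta$ for which $e_\theta=E_\theta\varphi-E_0\varphi$ exceeds the tolerance, and suppose that its prior mass $\pi$ is positive. For $\theta\in\mathcal S$,

$$\operatorname{Var}_0\varphi\le E_\theta\varphi\,(1-E_\theta\varphi)+e_\theta\le2ne_\theta^2 .$$

Average $e_\theta=\operatorname{Cov}_0(\varphi,L_\theta)$ over $\mathcal S$, and apply the Cauchy–Schwarz inequality. With (13) and (14), this gives

$$\frac1{2n}\le E[\Gamma(u,v)\mid u,v\in\mathcal S]\le C(y^2/d)^m+Ce^{-y/5}/\pi ,$$

where $u,v$ are independent draws from the prior. Take $y=(\log p)^2$. The first term is at most $1/(4n)$, so $\pi\le Cnp^{-(\log p)/5}$. The same bound holds for deviations of the other sign.

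Fix the random seed of the algorithm and run it on the answers $E_0\varphi$. This produces $Q$ queries and an output $w$ that do not depend on $\theta$. Outside a set of prior mass $CnQp^{-(\log p)/5}$, the actual run is identical. Since $E(w^\top\theta)^2\le2/p$, part (a) follows.

*Part (b).* We use the calculation by samplewise degree of Brennan et al. (2021). Expand the likelihood ratio of the sample in products of the centred factors $L_\theta-1$. Products over different sets of observations are orthogonal under $E_0$, and those with more than $K=\lfloor(\log p)^2\rfloor$ factors are orthogonal to $S$. Therefore

$$|E_1S-E_0S|^2\le\operatorname{Var}_0S\ \sum_{j=1}^K\binom nj E\,\Gamma(u,v)^j .$$

By (14), $E|u^\top v|^i\le(Ci)^id^{-i/2}$. With (13), the sum is at most $\sum_{j\ge1}(CnK^{2m}/d^m)^j$. This is at most one when $c$ is small. ∎

*Proof of Theorem 4.* In the preceding proof take $x_j(\sigma)=z_j+\sigma$. The resulting $\sigma_0$ depends only on $m$. Let $\chi$ be smooth and nondecreasing on $[0,\infty)$, with $\chi(0)=0$, $\chi'(0)>0$ and $\chi=1$ on $[1/2,\infty)$. With $z^+=z_m+\sigma_0$, define

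$$a(z)=1+\rho_0\,\chi\Big(\min_j(z-z_j)^2/\sigma_0^2\Big)+e^{-1/(z-z^+)}I(z>z^+).$$

This is an $m$-peak link with $a_*=1$. For $|\sigma|\le\sigma_0$, the value $a(z_j+\sigma)$ is even in $\sigma$ and independent of $j$. Also $\inf_{z\notin V}a(z)=1+\rho_0$. So the proof of Theorem 3 applies with the prescribed $\rho_0$.

If $\rho>\rho_0$, choose $a_0$ strictly between $1+\rho_0$ and $\min(1+\rho,2+\rho_0)$. This level is visible. It is attained at exactly one point, where $a'>0$, and $|a-a_0|$ is bounded away from zero outside every neighbourhood of that point. Hence (C4) holds with $k=1$ for all large $A$. ∎

## References

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6.

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

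Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* 49.

Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

Diakonikolas, I., Kane, D. M. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

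Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Fradelizi, M. and Guédon, O. (2006). A generalized localization theorem and geometric inequalities for convex bodies. *Adv. Math.* 204.

Gardes, L. and Podgorny, A. (2025). Dimension reduction for the estimation of the conditional tail index. *Scand. J. Stat.*

Geng, H., Peng, L., Zou, C. and Cui, X. (2026). Efficient federated estimation and inference for high-dimensional tail index regression. arXiv:2606.03154.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3.

Honoré, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.

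Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Sasaki, Y., Tao, J. and Wang, Y. (2024). High-dimensional tail index regression. arXiv:2403.01318.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* 27.

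Wang, H. and Tsai, C.-L. (2009). Tail index regression. *J. Amer. Statist. Assoc.* 104.

Yang, T. T. (2025). On the rank condition of tail index regressions and a comparative study with extremal quantile regression. arXiv:2510.01535.

Yoshida, T. (2022). Single-index models for extreme value index regression. arXiv:2203.05758.

Yoshida, T. and Umezu, Y. (2024). Sure independence screening for covariate-dependent extreme value index estimation. arXiv:2410.15705.

Zarifis, N., Wang, P., Diakonikolas, I. and Diakonikolas, J. (2024). Robustly learning single-index models via alignment sharpness. arXiv:2402.17756.
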